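# The Feedback Complexity of Parameter-Free Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much outside feedback a stochastic convex optimization method needs when the distance to optimality and the Lipschitz constant are both unknown. The method sees $n$ samples and proposes $k$ candidate models, of which only the best is scored. We show that the optimal expected suboptimality exceeds the known-parameter rate by a factor $\Theta(\sqrt{\ln^{(k-1)}n})$, where $\ln^{(j)}$ is the $j$-fold logarithm. Each candidate therefore adds one logarithm, and $\log^* n\pm O(1)$ candidates are necessary and sufficient for perfect adaptivity. The upper bound is attained by a method that returns one model after $\lceil\log_2k\rceil$ pass/fail tests of the population risk. The lower bound holds even if the best affine combination of the candidates is scored.

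Behind this law is a characterization of all attainable tail bounds: up to constants, they are the staircases with $k$ steps. We also determine the price under every moment assumption of order $q\ge2$.

## 1 Introduction

Tuned and parameter-free optimization make opposite assumptions about feedback. A tuned method trains many models and is credited with the best one. A parameter-free method commits to one model. Practice lies in between: a few models are trained, and a few external evaluations decide which is kept.

With Lipschitz constant $L$ and distance to optimality $R^\star$ known, the optimal expected suboptimality is $\Theta(LR^\star/\sqrt n)$. The factor lost by not knowing them is the *price of adaptivity* [6]. If $L$ is known and $R^\star\in[1,\rho]$, this price is $\Theta(\sqrt{\ln\rho}\wedge\sqrt n)$. If $L$ is also unknown, it is polynomial in the uncertainty.

Lawrence, Kalinsky, Bradfield, Carmon and Hinder [13] showed that norm regularization makes the price constant, under two restrictions. The guarantee holds at one prespecified confidence level, and $L$ must be known to within a factor of about $\sqrt n$. Their other method selects from a grid of $\lceil\ln\rho\rceil$ trained models and a reference model. This suggests a question: *how short can the list of models be if its best member must be optimal without either restriction?*

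**Our contributions.** In this paper, we

1. Prove that the price of adaptivity in expectation with $k$ candidates is $\Theta(\sqrt{\ln^{(k-1)}n})$, with universal constants and no bounds on $L$ or $R^\star$ (Theorem 1).
2. Give a selection method that matches this bound with $\lceil\log_2k\rceil$ pass/fail tests. One test reduces the price from $\sqrt n$ to $\sqrt{\ln n}$, two reduce it to $\sqrt{\ln\ln\ln n}$, and $\log_2\log^*n+O(1)$ make it constant.
3. Show that neither arbitrary yes/no questions nor optimal affine combinations of the candidates do better.
4. Characterize the guarantees attainable across all confidence levels (Theorem 2). Each candidate buys exactly one confidence level.
5. Determine the price under heavy tails (Theorem 3), and show that stochastic first-order methods need $\Omega(\ln\rho)$ candidates for a constant price (Proposition 3).

| Guarantee | Price with $k$ candidates | Candidates for constant price |
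|---|---|---|
| Expectation, $L$ and $R^\star$ unknown | $\sqrt{\ln^{(k-1)}n}$ | $\log^*n\pm O(1)$ |
| Expectation, $L$ known, $R^\star\in[1,\rho]$ | $\sqrt{\ln^{(k-1)}n\wedge\ln^{(k)}\rho}$ | $\log^*(n\wedge\rho)\pm O(1)$ |
| All confidence levels at once | $n^{1/(2k)}$ | $\Theta(\ln n)$ |
| Expectation, $q>2$ moments | polynomial for $k\le\kappa$, then $\sqrt{\ln^{(k-\kappa)}n}$ | $\log^*n\pm O_q(1)$ |
| Expectation, two moments | $n^{1/(2k)}$ for fixed $k$ | $\Theta(\ln n)$ |

*Table 1. Each entry has matching upper and lower bounds. Here $\kappa=\lceil q/(q-2)\rceil$.*

### 1.1 Related work

**Parameter-free optimization.** For one output and known $L$, the expected price is settled by the upper bound of McMahan and Orabona [14] and the lower bound of Carmon and Hinder [6]. Polynomial lower bounds for unknown $L$ appear in [1, 6, 11]. Our hard instances use the two mechanisms of [6], a biased coin and an unseen rare sample, and couple them across many scales and directions.

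Kreisler, Carmon and Hinder [12] remove the need to know $L$ at a prespecified confidence level. They assume a model–loss decomposition and clip predictions at inference time. We assume no such structure, but we do use feedback.

**Ingredients we borrow.** Localization by non-squared norm regularization is from [13], and our promises are the upper confidence bounds of its reliable model selection method. Discarding samples above an empirical Lipschitz estimate is from [12]. Bisection on a certificate, and a final comparison with the initial point, appear in the work of Carmon and Hinder [5, 6]. Our change of measure is in the style of Brown and Low [4].

**Lists and limited feedback.** Lists are standard in learning from corrupted data [2, 7], and best-of-$k$ estimation error is studied in [18]. Blum and Hardt [3] restrict test-set feedback to prevent overfitting. Model soups [17] and the calibration step in [13] tune over combinations of weights, which motivates our affine model. Devroye et al. [8] show that mean estimators can be forced to depend on the confidence level. We know of no earlier trade-off between list size and the price of adaptivity.

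### 1.2 Notation

An instance consists of a closed convex set $\mathcal X\subseteq\mathbb R^d$ containing $0$ and a random convex function $f(\cdot;S):\mathbb R^d\to\mathbb R$ with Euclidean Lipschitz constant $L(S)$. Subtracting a constant, we take $f(0;S)=0$. Let $F=\mathbb Ef(\cdot;S)$, let $x^\star$ be its least-norm minimizer over $\mathcal X$ (assumed to exist), and put $F^\star=F(x^\star)$ and $R^\star=\|x^\star\|$. For $q\in[2,\infty]$ let
$$L_q=(\mathbb E\,L(S)^q)^{1/q}<\infty,\qquad w=n^{1/2-1/q}.$$
Here $L_\infty$ is the essential supremum, and $q=\infty$ unless stated otherwise. An algorithm is *given $L$* if it receives a bound $L\ge L_\infty$, and its guarantee is then stated in terms of that bound.

Algorithms may be randomized and have full access to $n$ i.i.d. sample functions. We consider three models.

- **Tests.** The algorithm adaptively asks $T$ questions "is $F(y)-F(0)\le u$?", for $y,u$ of its choice, and returns one $x\in\mathcal X$. Then $\Delta=F(x)-F^\star$.
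- **List.** It returns $x_1,\dots,x_k\in\mathcal X$, and $\Delta=\min_jF(x_j)-F^\star$.
- **Affine.** It returns $x_1,\dots,x_k\in\mathcal X$, and $\Delta=\inf\{F(x):x\in\mathcal X\cap\operatorname{aff}(x_1,\dots,x_k)\}-F^\star$.

An algorithm that asks $T$ yes/no questions of any kind yields a list of size $2^T$, by enumerating the answers. Affine lower bounds therefore apply to all three models. An algorithm has *price* $\Gamma$ if $\mathbb E\Delta\le\Gamma L_qR^\star/\sqrt n$ on every instance, in every dimension.

Let $\ln^{(0)}z=z$ and $\ln^{(j+1)}z=1\vee\ln(\ln^{(j)}z)$, and let $\log^*z$ be the least $j$ with $\ln^{(j)}z=1$. The letter $C$ denotes universal constants.

**Paper outline.** Section 2 presents the method and Section 3 the hard instances. Section 4 combines them to prove the main theorems.

## 2 Model selection with pass/fail tests

A model trained at *level* $a$ will be suboptimal by a factor $a$, except with probability about $e^{-a^2}$. Its backup can therefore be worse by a factor $e^{a^2}$ at no cost in expectation. The last backup is the origin, which is never worse than a factor $\sqrt n$. To find the right level with few tests, we attach to each model a *promise* about its population risk.

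For $n<4$ we return the origin. Otherwise we take four disjoint blocks of $m=\lfloor n/4\rfloor\ge n/7$ samples.

> **Algorithm 1.** Input: levels $1\le a_1\le\dots\le a_{k-1}$.
>
> 1. On block 1, compute $\tau=\max_iL(S_i)$ and $M=(\frac1m\sum_iL(S_i)^q)^{1/q}$, with $M=\tau$ if $q=\infty$. Define $\tilde f(x;S)=f(x;S)\mathbf 1\{L(S)\le\tau\}$.
> 2. For each level $a$, set $\lambda=1000\,aM/\sqrt n$ and do the following.
>    - Let $\hat G$ be the average of $\tilde f$ on block 2. Let $\hat x$ minimize $\hat G+\lambda\|\cdot\|$ over $\mathcal X$, with $\hat x=0$ if there is no minimizer. Put $r=3\|\hat x\|$.
>    - On block 3, run projected SGD on $\tilde f$ over $\{x\in\mathcal X:\|x\|\le r\}$, from $0$, with step $r/(m\lambda)$. Let $x(a)$ be the average iterate.
>    - Let the promise $U(a)$ be the average of $\tilde f(x(a);\cdot)$ on block 4, plus $\lambda\|x(a)\|$.
>
>    If $M=0$, set $x(a)=0$ and $U(a)=0$ instead.
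> 3. Put $(x_j,U_j)=(x(a_j),U(a_j))$ for $j<k$, and $(x_k,U_k)=(0,0)$. Choose $i(j)\in\arg\min_{i\ge j}U_i$. *Test $j$* passes if $F(x_{i(j)})\le U_{i(j)}$.
> 4. Set $\mathrm{lo}=0$ and $\mathrm{hi}=k$. While $\mathrm{hi}-\mathrm{lo}>1$, run test $j=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$. Set $\mathrm{hi}=j$ if it passes and $\mathrm{lo}=j$ otherwise.
>
> Output: $x_{\rm out}=x_{i(\mathrm{hi})}$.

The algorithm uses at most $\lceil\log_2k\rceil$ tests. Its output lies in the list $x_1,\dots,x_k$, which is built without tests, so its guarantees also hold in the list model.

### 2.1 When does a candidate keep its promise?

For a fresh sample $S$, define the following functions of block 1:
$$p=\mathbb P(L(S)>\tau),\qquad\nu=\mathbb E\,L(S)\mathbf 1\{L(S)>\tau\},\qquad\sigma^2=\mathbb E\,L(S)^2\mathbf 1\{L(S)\le\tau\}.$$
The quantity $\nu$ bounds the bias caused by trimming. The algorithm cannot estimate it.

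**Lemma 1.**

(a) We have $\tau\le M\sqrt n/w$, $\mathbb EM^2\le L_q^2$, $\mathbb P(p>t)\le e^{-mt}$ for $t>0$, and $\mathbb E[w\nu]\le7L_q/\sqrt n$.

(b) For $\alpha\in\{1,2\}$ and $h>0$, with probability at least $1-e^{-h}$ over block 1,
$$\mathbb E_S\,L(S)^\alpha\mathbf 1\{L(S)\le\tau\}\le2M^\alpha\vee\frac{8\tau^\alpha h}{m}.$$

*Proof.* (a) The first bound follows from $\tau\le m^{1/q}M$, and the second from Jensen's inequality. For $t\in(0,1)$ let $c=\inf\{u:\mathbb P(L(S)>u)\le t\}$. Then $\mathbb P(L(S)\ge c)\ge t$, and $p>t$ forces $\tau<c$. Hence $\mathbb P(p>t)\le(1-t)^m$ and $\mathbb Ep\le1/m$. Hölder's inequality gives $\nu\le L_qp^{1-1/q}$, and Jensen's inequality gives the last bound.

(b) Let $\psi(t)=\mathbb E(L(S)\wedge t)^\alpha$, which is continuous, nondecreasing and bounded. It suffices to bound $\psi(\tau)$. Let $t_0$ be the largest $t\ge0$ with $\psi(t)\ge8t^\alpha h/m$.

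If $\tau>t_0$, then $\psi(\tau)<8\tau^\alpha h/m$. Otherwise $\psi(\tau)\le\psi(t_0)$, and we may assume $t_0>0$. The variables $(L(S_i)\wedge t_0)^\alpha/t_0^\alpha$ lie in $[0,1]$ and have total mean at least $8h$. By Fact 3, except with probability $e^{-h}$, we have $\psi(t_0)\le\frac2m\sum_iL(S_i)^\alpha\le2M^\alpha$. ∎

Call level $a$ *covered* if $\nu\le aM/\sqrt n$, and put $s(a)=a^2\wedge wa$.

**Lemma 2.** Let $a\ge1$. Let $\mathcal B(a)$ be the event that $a$ is covered but
$$F(x(a))\le U(a)\le F^\star+38\lambda R^\star\tag{1}$$
fails. Then $\mathbb P(\mathcal B(a))\le e^{-4s(a)}$.

*Proof.* Put $h=4s(a)+3\le7s(a)$ and $\varepsilon=\sigma\sqrt{h/m}+\tau h/m$. By Lemma 1(b), except with probability $e^{-h}$,
$$\varepsilon\le M\sqrt{2h/m}+4\tau h/m\le206\,aM/\sqrt n.$$
The second inequality uses $h\le7a^2$ in the first term, and $h\le7wa$ and Lemma 1(a) in the second. Condition on a first block for which this holds and $a$ is covered. Then $\lambda\ge4(\varepsilon+\nu)$. If $M=0$, then $F\equiv0$ and (1) is trivial, so assume $M>0$.

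*Localization.* This step follows [13], with the bias $\nu$ included. Let $z_0=x^\star$, and let $z_{2\lambda}$ minimize $F+2\lambda\|\cdot\|$ over $\mathcal X$. For $\zeta\in\{0,2\lambda\}$, Fact 4 gives subgradients $g_\zeta(S)\in\partial f(z_\zeta;S)$ with
$$\langle\mathbb Eg_\zeta,y-z_\zeta\rangle\ge\zeta(\|z_\zeta\|-\|y\|)\quad\text{for all }y\in\mathcal X.$$
The block-2 average of $g_\zeta(S)\mathbf 1\{L(S)\le\tau\}$ is a subgradient of $\hat G$ at $z_\zeta$. By Fact 1, except with probability $4e^{-h}$, it is within $2\varepsilon+\nu\le\lambda/2$ of $\mathbb Eg_\zeta$ for both values of $\zeta$. Then, for all $y\in\mathcal X$,
$$\hat G(y)-\hat G(z_\zeta)\ge\zeta(\|z_\zeta\|-\|y\|)-\tfrac\lambda2(\|y\|+\|z_\zeta\|).$$
The case $\zeta=0$ shows that $\hat G+\lambda\|\cdot\|$ is coercive on $\mathcal X$, so it has a minimizer. Taking $y=\hat x$ and using its optimality gives
$$(\zeta-\lambda)(\|z_\zeta\|-\|\hat x\|)\le\tfrac\lambda2(\|z_\zeta\|+\|\hat x\|).$$
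Thus $\|\hat x\|\le3R^\star$ and $\|z_{2\lambda}\|\le3\|\hat x\|$. Writing $z=z_{2\lambda}$, we have
$$\|z\|\le r\le9R^\star,\qquad F(z)\le F^\star+2\lambda R^\star.$$

*Optimization.* If $r=0$, then $x(a)=z$. Otherwise let $u_t$ be the iterates and $\tilde g_t$ the trimmed subgradients. Fact 2, applied to the squared trimmed Lipschitz constants, gives
$$\frac1{m^2}\sum_t\|\tilde g_t\|^2\le\frac{2\sigma^2}m+\frac{2\tau^2h}{m^2}\le2\varepsilon^2$$
except with probability $e^{-h}$. The regret bound of projected gradient descent then yields
$$\frac1m\sum_t\langle\tilde g_t,u_t-z\rangle\le\frac{r\lambda}2+\frac r{2\lambda m^2}\sum_t\|\tilde g_t\|^2\le r\lambda.$$
The martingale differences $\langle\mathbb E_t\tilde g_t-\tilde g_t,u_t-z\rangle$ are bounded by $4r\tau$ and have conditional variance at most $4r^2\sigma^2$. By Fact 2, their average is at most $3r\varepsilon$ except with probability $e^{-h}$. Also, $\mathbb E_t\tilde g_t$ is within $\nu$ of a subgradient of $F$ at $u_t$. By convexity,
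$$F(x(a))-F(z)\le r(\lambda+3\varepsilon+2\nu)\le2r\lambda.$$
Hence $F(x(a))\le F^\star+20\lambda R^\star$.

*Promise.* By Fact 1, except with probability $2e^{-h}$, the block-4 average is within $(2\varepsilon+\nu)\|x(a)\|\le\lambda\|x(a)\|$ of $F(x(a))$. So $F(x(a))\le U(a)\le F(x(a))+2\lambda r$, which gives (1).

The total failure probability is at most $9e^{-h}\le e^{-4s(a)}$. ∎

### 2.2 Searching over promises

The population risks of the candidates need not be unimodal in $j$, and the test outcomes need not be monotone. Bisection works because keeping a more ambitious promise is at least as good as keeping the right one.

**Lemma 3.** If $J\le k$ and $F(x_i)\le U_i$ for all $i\ge J$, then $F(x_{\rm out})\le U_J$. In particular, $F(x_{\rm out})\le F(0)$ always.

*Proof.* Every test $j\ge J$ passes. Hence $\mathrm{lo}<J$ throughout, and $\mathrm{hi}\le J$ at termination. Test $\mathrm{hi}$ passes, either because it was observed to or because $\mathrm{hi}=k\ge J$. So $F(x_{\rm out})\le\min_{i\ge\mathrm{hi}}U_i\le U_J$. The second claim is the case $J=k$. ∎

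**Proposition 1.** Let $q\in[2,\infty]$ and $\Gamma\ge2$, and define
$$a_1=\Gamma,\qquad a_{j+1}=\Gamma\big(wa_j\wedge e^{a_j^2}\big).\tag{2}$$
If $a_k\ge\sqrt n$, then Algorithm 1 has price at most $C\Gamma$.

*Proof.* We first bound the error of the origin. Always $F(0)-F^\star\le\mathbb E[L(S)]R^\star\le L_qR^\star$. Apply Lemma 1(b) with $\alpha=1$ and $h=\sqrt n$. Outside an event $\mathcal B_0$ of probability at most $e^{-\sqrt n}$, it gives
$$F(0)-F^\star\le(56M+\nu)R^\star.\tag{3}$$

Let $I$ be the least $j<k$ such that $a_j$ is covered, or $I=k$ if there is none. Either $a_I=\Gamma$, or $a_I\le\Gamma wa_{I-1}$ with $a_{I-1}$ uncovered. In both cases,
$$a_IM/\sqrt n\le\Gamma(M/\sqrt n+w\nu).\tag{4}$$

Suppose no $\mathcal B(a_j)$ with $j<k$ occurs. If $I<k$, Lemma 3 with $J=I$ gives $\Delta\le Ca_IMR^\star/\sqrt n$. If $I=k$, we use (3) and $M\le a_kM/\sqrt n$.

Suppose instead that $j<k$ is the largest index for which $\mathcal B(a_j)$ occurs. Then all higher levels are covered and satisfy (1). Lemma 3 with $J=j+1$ gives $\Delta\le Ca_{j+1}(M+L_q)R^\star/\sqrt n$, where for $J=k$ we use $a_k\ge\sqrt n$.

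Together with (4), these cases give
$$\Delta\le R^\star\Big[C\Gamma\Big(\frac M{\sqrt n}+w\nu\Big)+L_q\mathbf 1_{\mathcal B_0}+\frac C{\sqrt n}\sum_{j<k}a_{j+1}(M+L_q)\mathbf 1_{\mathcal B(a_j)}\Big].$$
By Lemma 1(a), the first two terms in the bracket have expectation at most $C\Gamma L_q/\sqrt n$. By Cauchy–Schwarz and Lemma 2,
$$\mathbb E(M+L_q)\mathbf 1_{\mathcal B(a_j)}\le2L_qe^{-2s(a_j)}.$$
Finally, $a_{j+1}\le\Gamma e^{s(a_j)}$ and $s(a_j)\ge a_j\ge2^j$. So the sum has expectation at most $2\Gamma L_q\sum_je^{-2^j}$. ∎

If the algorithm is given $L$, it may set $\tau=M=L$. Then $\nu=0$, every level is covered, and Lemma 2 holds with the same proof.

## 3 When does a short list fail?

Our hard instances are one deterministic function plus a norm penalty whose weight is observed with noise. As the weight grows, the minimizer moves along a regularization path that turns into a new direction at every scale. A low-dimensional affine space cannot follow such a path.

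**Lemma 4.** Let $v_j=\sum_{i=j}^Ne_i\in\mathbb R^N$ for $1\le j\le N+1$. An affine subspace of dimension less than $k$ is at $\ell_1$ distance less than $1/2$ from at most $k$ of these points.

*Proof.* Suppose it is that close to $v_{j_1},\dots,v_{j_{k+1}}$, where $j_1<\dots<j_{k+1}$. Project onto the coordinates $j_1,\dots,j_k$. The image of the subspace lies in a hyperplane $\{u\in\mathbb R^k:\langle c,u\rangle=\beta\}$ with $\|c\|_\infty=1$. So each projected point satisfies $|\langle c,\cdot\rangle-\beta|<1/2$. Choose $l$ with $|c_l|=1$. The projections of $v_{j_l}$ and $v_{j_{l+1}}$ differ by $e_l$, a contradiction. ∎

**Lemma 5.** Let $t_0=0$, $t_1\ge1$, $t_{j+1}\ge4t_j$ for $j\le N$, and $t_N\le\sqrt n/4$. Put $\rho_j=t_{N+1}/t_j$. For $1\le j\le N+1$ there are instances $G_j$ and $H_j$ on $\mathcal X=\mathbb R^{N+1}$, both with $R^\star\le\rho_j$, such that
$$L_\infty(G_j)\le3,\qquad L_q(H_j)\le3+4wt_{j-1},$$
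and the following holds. Fix any affine algorithm with $k$ candidates. Let $p_j^G$ and $p_j^H$ be the probabilities that $\Delta\ge t_j\rho_j/(8\sqrt n)$ on $G_j$ and on $H_j$. Then
$$\sum_{j=1}^{N+1}\Big(e^{3t_{j-1}^2}\sqrt{p_j^G}\ \wedge\ 2p_j^H\Big)\ge N+1-k.\tag{5}$$

*Proof.* Put $c_i=t_i/\sqrt n$, $V=t_{N+1}/(2\sqrt n)$ and $\theta_j=2c_{j-1}\le1/2$. Let $\mathcal K=\{(y,x)\in\mathbb R\times\mathbb R^N:\|x\|_1\le y\}$. Up to an additive constant, all instances use the loss
$$f(y,x;\xi)=\xi y+\sum_{i=1}^N|c_ix_i-V|+\operatorname{dist}((y,x),\mathcal K).$$
Since $\|(c_1,\dots,c_N)\|_2\le1/3$, this loss is convex and $(|\xi|+2)$-Lipschitz.

- Under $G_j$, $\xi\in\{-1,1\}$ has mean $\theta_j$.
- Under $H_j$, $\xi=2n\theta_j$ with probability $1/(2n)$, and otherwise $\xi$ is a uniform sign.

The stated Lipschitz bounds follow, and the two instances have the same population objective $F_j$.

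*Geometry.* We claim that
$$F_j(y,x)-\min F_j\ge\tfrac12\sum_i\big|c_ix_i-V\mathbf 1\{i\ge j\}\big|.\tag{6}$$
On $\mathcal K$ we have $F_j\ge\sum_i(\theta_j|x_i|+|c_ix_i-V|)$, with equality when $y=\|x\|_1$.

- For $i\ge j$ we have $\theta_j\le c_i/2$. The $i$th summand exceeds its value at $V/c_i$ by at least $\frac12|c_ix_i-V|$.
- For $i<j$ we have $\theta_j\ge2c_i$. The $i$th summand exceeds its value at $0$ by at least $|c_ix_i|$.

This gives (6) on $\mathcal K$, with the minimum taken over $\mathcal K$. Now remove the distance term from $F_j$ and subtract the right side of (6). The resulting function is Lipschitz with constant $\frac12+\frac13+\frac16=1$. Adding the distance term back therefore extends (6) to all of $\mathbb R^{N+1}$.

A minimizer is $x_i=(V/c_i)\mathbf 1\{i\ge j\}$, $y=\|x\|_1$. For $j\le N$ its norm is at most $\sqrt2\cdot\frac43V/c_j\le\rho_j$, and for $j=N+1$ it is the origin.

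Map the affine hull of the candidates to $\mathbb R^N$ by $(y,x)\mapsto(c_ix_i/V)_i$. Let $E_j$ be the event that the image is at $\ell_1$ distance at least $1/2$ from $v_j$. By (6), $E_j$ implies $\Delta\ge V/4=t_j\rho_j/(8\sqrt n)$ for the objective $F_j$.

*Change of measure.* Let $\mathbb Q$ be the law under which every $\xi$ is a uniform sign. By Lemma 4, $\sum_j\mathbb Q(E_j)\ge N+1-k$. Under $G_j$, the second moment of $d\mathbb Q/d\mathbb P$ is $(1-\theta_j^2)^{-n}\le e^{16t_{j-1}^2/3}$. Cauchy–Schwarz gives $\mathbb Q(E_j)\le e^{3t_{j-1}^2}(p_j^G)^{1/2}$.

Under $H_j$, no rare sample occurs with probability at least $1/2$, and on that event the sample has law $\mathbb Q$. So $\mathbb Q(E_j)\le2p_j^H$. ∎

The next proposition turns Lemma 5 into a condition on tail bounds. A *profile* is a nondecreasing function $\varphi:[1,\infty]\to[1,\infty]$ with $\varphi(b)\ge b$. An infinite value imposes no requirement.

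**Proposition 2.** Let $\varphi$ be a profile and $\rho\in[1,\infty]$. Suppose an affine algorithm with $k$ candidates, given $L$, satisfies
$$\mathbb P\big(\Delta>\varphi(b)L(R^\star\vee1)/\sqrt n\big)\le e^{-b^2}\quad\text{for all }b\in[1,\sqrt n]$$
whenever $R^\star\le\rho$. Put $b_0=1$ and $b_{j+1}=100\varphi(b_j)$. Then $b_k>\sqrt n$ or $b_{k+1}\ge\rho$.

*Proof.* Suppose neither holds, and rescale so that $L=3$. Apply Lemma 5 with $N=k$ and $t_j=b_j/4=25\varphi(b_{j-1})$ for $j\ge1$. Then $1\le\rho_j<\rho$ and $t_j/8>3\varphi(b_{j-1})$, so $p_j^G\le e^{-b_{j-1}^2}$. The left side of (5) is at most $e^{-1/2}+\sum_{j\ge1}e^{-5t_j^2}<1$, a contradiction. ∎

Finally, no number of candidates beats the known-parameter rate.

**Lemma 6.** For every affine algorithm and all $n,k$, some instance with $L_\infty=R^\star=1$ has $\mathbb P(\Delta\ge1/(7\sqrt n))\ge0.99$.

*Proof.* Let $\mathcal X$ be the unit ball, and let $D$ be a uniformly random set of $2n$ coordinates. Let $S$ be uniform on $D$, and let $f(x;S)=-x_S$. Then $F^\star=-1/\sqrt{2n}$.

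Let $O$ be the set of observed coordinates and $\Pi$ the projection onto the span of the candidates. Every $x\in\mathcal X$ in that span satisfies
$$\sum_{i\in D}x_i\le\sqrt n+Z,\qquad Z=\sum_{i\in D\setminus O}\|\Pi e_i\|.$$
Given the algorithm's view, $D\setminus O$ is uniform among the unobserved coordinates. Also $\sum_i\|\Pi e_i\|^2\le k$. Hence $\mathbb EZ\le2n\sqrt{k/(d-n)}$. For large $d$ we have $Z\le\sqrt n/10$ with probability at least $0.99$, and then $\Delta\ge(\sqrt2-1.1)/(2\sqrt n)$. Some fixed $D$ attains this probability. ∎

By Lemma 6 every price is at least $1/8$. In the lower bounds below we may therefore assume $\Gamma\ge1$, at the cost of a constant.

## 4 The price of adaptivity with few candidates

### 4.1 Expected suboptimality

**Theorem 1.** The following hold for all $n,k\ge1$, with universal constants.

(a) The optimal price with $k$ candidates is $\Theta(\sqrt{\ln^{(k-1)}n})$, in both the list and affine models. The optimal price with $T$ tests is $\Theta(\sqrt{\ln^{(2^T-1)}n})$. The upper bounds use no knowledge of $L_\infty$ or $R^\star$. The lower bounds hold even for algorithms given $L$.

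(b) Suppose the algorithm is given $L$ and $\rho\ge1$, and must guarantee $\mathbb E\Delta\le\Gamma L(R^\star\vee1)/\sqrt n$ whenever $R^\star\le\rho$. In the list and affine models, the optimal $\Gamma$ is $\Theta(\sqrt{\ln^{(k-1)}n\wedge\ln^{(k)}\rho})$.

*Proof. Upper bounds.* Here $w=\sqrt n$. For $Z\ge1$, take $\Gamma=2\sqrt{\ln^{(k-1)}Z}$ in (2). The levels increase and satisfy $a_{j+1}^2\ge n\wedge e^{a_j^2}$. Induction gives
$$a_j^2\ge n\wedge\ln^{(k-j)}Z.\tag{7}$$
Taking $Z=n$, Proposition 1 proves the upper bound in (a).

For (b), part (a) covers the cases $\ln^{(1)}\rho\ge n$ and $n<8$. Otherwise take $Z=\ln^{(1)}\rho$. Build $x(a_1),\dots,x(a_{k-1})$ from half of the sample, with $\tau=M=L$ and with $\lfloor n/2\rfloor$ in place of $n$. By (7), $a_k^2\ge Z/3$. Obtain $x_k$ from the other half using Fact 5, so that
$$\mathbb EF(x_k)-F^\star\le Ca_kL(R^\star\vee1)/\sqrt n.$$
Use the first level at which $\mathcal B(a_j)$ does not occur, or $x_k$ if there is none. The two halves are independent, so
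$$\mathbb E\Delta\le\frac{CL(R^\star\vee1)}{\sqrt n}\Big(a_1+\sum_{j<k}a_{j+1}e^{-4s(a_j)}\Big)\le\frac{C\Gamma L(R^\star\vee1)}{\sqrt n}.$$

*Lower bounds.* By Markov's inequality, an algorithm with price $\Gamma$ satisfies the hypothesis of Proposition 2 with $\varphi(b)=\Gamma e^{b^2}$. Put $u_j=4b_j^2$ for $j\ge1$. Since $u\le e^{u/2}$,
$$u_{j+1}\le u_1e^{u_j/2}\le e^{u_j},\qquad\text{so}\qquad u_1\ge\ln^{(j-1)}u_j.$$
Proposition 2 gives $u_k\ge n$ or $u_{k+1}\ge\rho$. Since $u_1=4(100e\Gamma)^2$, this proves (b). Taking $\rho=\infty$, for which $b_{k+1}<\rho$, proves (a). ∎

For $k=1$, part (b) is the known $\sqrt{\ln\rho}$ law [6, 14]. Every further candidate applies one more logarithm to it.

### 4.2 Simultaneously adapting to all confidence levels

An algorithm *has profile* $\varphi$ if, on every instance,
$$\mathbb P\big(\Delta>\varphi(b)L_\infty R^\star/\sqrt n\big)\le e^{-b^2}\quad\text{for all }b\in[1,\sqrt n],$$
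with $L$ in place of $L_\infty$ if it is given $L$. With known parameters, the optimal profile is $\Theta(b)$ [6]. For a finite set $A\subset[1,\infty)$, define the staircase
$$\operatorname{st}_A(b)=\min\{a\in A:a\ge b\},\qquad\min\emptyset=\infty.$$

**Theorem 2.**

(a) For every nonempty $A$ with $|A|\le k$, some algorithm has profile $C\operatorname{st}_A$, using $k$ candidates or $\lceil\log_2k\rceil$ tests. It needs to be given $L$ only if $\max A<\sqrt n$.

(b) If an affine algorithm with $k$ candidates, even one given $L$, has profile $\varphi$, then $\varphi\ge\operatorname{st}_A/100$ on $[1,\sqrt n]$ for some $A$ with $|A|\le k$.

*Proof.* (a) Round the elements of $A$ up to powers of two and merge duplicates. Replace all levels that are at least $\sqrt n$ by the origin, whose error is at most $L_\infty R^\star$. If $\max A<\sqrt n$ before rounding, set $\tau=M=L$. If no level was replaced by the origin, use the pair $(x(a),U(a))$ of the top level as the last pair in Algorithm 1. The first claim of Lemma 3 is unaffected.

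Fix a level $a<\sqrt n$. Exclude the events $\mathcal B(a')$ for levels $a'\ge a$, and the event $p>2a^2/m$. By Lemmas 1 and 2, their total probability is at most $2e^{-4a^2}+e^{-2a^2}\le e^{-a^2}$.

If $a$ is covered, Lemma 3 gives $\Delta\le CaMR^\star/\sqrt n$. This suffices, because $M\le L_\infty$ or $M=L$.

If $a$ is uncovered, we are in the case without $L$, so the origin is a candidate. Moreover,
$$\nu\le L_\infty p\le14L_\infty a^2/n,\qquad M<\nu\sqrt n/a\le14L_\infty a/\sqrt n.$$
Thus $\Delta\le F(0)-F^\star\le(M+\nu)R^\star\le28aL_\infty R^\star/\sqrt n$.

(b) Apply Proposition 2 with $\rho=\infty$, and let $A$ consist of the finite values among $b_1,\dots,b_k$. If $b_{j-1}\le b\le b_j$ with $j\le k$, then $\varphi(b)\ge b_j/100\ge\operatorname{st}_A(b)/100$. If $b_k<b\le\sqrt n$, the proposition gives $b_{k+1}=\infty$, so $\varphi(b)=\infty$. ∎

The Euclidean guarantee of [13] is a staircase with one step. Theorem 2(b) shows that a single output can have no second step. Adding the origin as a second candidate removes the need for any Lipschitz estimate.

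**Corollary 1.** With $k$ candidates, the least $\Gamma$ for which the profile $\varphi(b)=\Gamma b$ is attainable is $\Theta(n^{1/(2k)})$. The upper bound needs no knowledge of $L_\infty$.

*Proof.* For the upper bound, take $A=\{n^{j/(2k)}:1\le j\le k\}$. For the lower bound, Proposition 2 gives $(100\Gamma)^k>\sqrt n$. ∎

### 4.3 Heavy tails

Now the algorithm knows $q<\infty$, but neither $L_q$ nor $R^\star$. Let
$$\kappa=\lceil q/(q-2)\rceil\quad(\kappa=\infty\text{ if }q=2),\qquad\pi_k=\big(\sqrt n/w^{k-1}\big)^{1/k}=n^{\frac{1-(k-1)(1-2/q)}{2k}}.$$
The exponent of $\pi_k$ is positive exactly when $k\le\kappa$.

**Theorem 3.** In the list and affine models, the optimal price with $k$ candidates is
$$\Theta_{q,k}(\pi_k)\ \text{ if }k\le\kappa,\qquad\Theta_q\big(\sqrt{\ln^{(k-\kappa)}n}\big)\ \text{ if }k>\kappa.$$
The upper bounds are attained with $\lceil\log_2k\rceil$ tests. For $q=2$, a constant price requires, and is attained with, $k=\Theta(\ln n)$.

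*Proof. Upper bounds.* We verify that $a_k\ge\sqrt n$ in Proposition 1.

For $q=2$ we have $a_k=\Gamma^k$, so $\Gamma=2\pi_k$ works. This is bounded once $k\ge\ln n$.

For $q>2$, note that $a^2\ge\ln n$ implies $e^{a^2}\ge wa$. If $k\le\kappa$, take $\Gamma=\max\{2,\pi_k,\sqrt{\ln n}\}=O_q(\pi_k)$. Then $a_k=\Gamma^kw^{k-1}\ge\sqrt n$.

If $k>\kappa$, take $\Gamma=2\sqrt{\ln^{(k-\kappa)}n}$. We may assume $w^2\ge\ln^{(1)}n$, since otherwise $n=O_q(1)$ and the origin suffices. The induction used for (7) gives $a_{k-\kappa}^2\ge\ln n$. Each of the remaining $\kappa$ steps multiplies the level by at least $w$, and $w^\kappa\ge\sqrt n$.

*Lower bounds.* Suppose the price is $\Gamma\ge1$. Let $\ell=k\wedge\kappa$ and $K=1000\ell$, and define
$$t_1=K\Gamma,\qquad t_{j+1}=\begin{cases}K\Gamma e^{8t_j^2}&1\le j\le k-\ell,\\K\Gamma wt_j&k-\ell<j\le k.\end{cases}$$
If $t_k\le\sqrt n/4$, Lemma 5 applies with $N=k$. Markov's inequality gives
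$$p_j^G\le24\Gamma/t_j,\qquad p_j^H\le56\Gamma wt_{j-1}/t_j\quad(j\ge2).$$
Use the first bound for $j\le k-\ell+1$ and the second for the other $\ell$ indices. The left side of (5) is then at most
$$\sqrt{24/K}\sum_{j\ge0}e^{-t_j^2}+112\ell/K<1,$$
a contradiction. Hence
$$t_{k-\ell+1}(K\Gamma w)^{\ell-1}=t_k>\sqrt n/4.\tag{8}$$
For $k\le\kappa$, this gives $\Gamma\ge\pi_k/(4K)$.

For $k>\kappa$, write $\sqrt n/w^{\kappa-1}=n^\gamma$, where $\gamma\in(0,1/2]$ depends only on $q$. Since $K\Gamma\le t_{k-\kappa+1}$, (8) gives $t_{k-\kappa+1}^\kappa\ge n^\gamma/4$. Put $u_j=32t_j^2$. For $j\le k-\kappa$ we have $u_{j+1}=u_1e^{u_j/2}\le e^{u_j}$. Therefore $u_{k-\kappa}\ge c\ln^{(1)}n$, where $c=2\gamma/\kappa\le1$.

For $z\ge1$, induction on $i$ gives $\ln^{(i)}(z/c)\le(\ln^{(i)}z)/c$. Thus
$$\ln^{(k-\kappa)}n\le\ln^{(k-\kappa-1)}(u_{k-\kappa}/c)\le u_1/c=32K^2\Gamma^2/c.$$

Finally, let $q=2$, and take $N=2k-1$ and $t_j=(1000\Gamma)^j$. If $t_N\le\sqrt n/4$, then $2p_j^H\le0.112$ for each of the $2k$ indices, contradicting (5). So $(1000\Gamma)^{2k-1}>\sqrt n/4$, and a constant price forces $k=\Omega(\ln n)$. ∎

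### 4.4 First-order methods need a full grid

Lawrence et al. [13] separate sample complexity from gradient complexity by a factor $\sqrt{\ln\ln\rho}$. In terms of list size the separation is much larger: at most $\log^*\rho+O(1)$ candidates against $\Omega(\ln\rho)$. The following is a list version of [6, Theorem 2].

**Proposition 3.** Let $N=\lfloor\log_4\rho\rfloor\ge4k$. Consider a list algorithm that sees only one subgradient of each of its $n$ samples. There is an instance with $L_\infty=1$ and $R^\star\in[1,\rho]$ on which, with probability at least $1/2$,
$$\Delta\ge\varepsilon R^\star/2,\qquad\text{where }\varepsilon=1\wedge\sqrt{\ln(N/(4k))/n}.$$

*Proof.* Assume $\varepsilon>0$ and take $\mathcal X=\mathbb R$. In instance $j\le N$, the sample is $|x-4^j|$ with probability $\varepsilon$, and otherwise it is $\pm x$ with a uniform sign. Every oracle answer is a sign with conditional mean $\pm\varepsilon$, where we return $+1$ at the kink.

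Let $\mathbb Q$ be the law under which all answers are uniform signs. The intervals $(4^j/2,\,3\cdot4^j/2)$ are disjoint, so one of them contains a candidate with $\mathbb Q$-probability at most $k/N$. For that $j$, the likelihood ratio has second moment $(1+\varepsilon^2)^n\le N/(4k)$. By Cauchy–Schwarz, the interval contains a candidate with probability at most $1/2$ under instance $j$. ∎

**Limitations.** The tests concern the population risk and cannot be simulated with $O(n)$ further samples, as the case $k=1$ of Theorem 1 shows. The method solves regularized empirical risk problems and reads each sample's Lipschitz constant, and we make no claim about its running time. We treat only the Euclidean norm. Our moment condition is on $L(S)$, which is stronger than a pointwise moment bound on gradients. The lower bounds count bits or affine dimensions, and we leave open whether a constant number of exact real-valued evaluations of $F$ gives a constant price.

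## Appendix A. Well-known results

**Fact 1 (vector Bernstein inequality [10, 15]).** Let $V_1,\dots,V_m$ be i.i.d. in $\mathbb R^d$, with $\|V_i\|\le\tau$ and $\mathbb E\|V_i\|^2\le\sigma^2$. With probability at least $1-2e^{-h}$,
$$\Big\|\frac1m\sum_iV_i-\mathbb EV_1\Big\|\le\sigma\sqrt{\frac{2h}m}+\frac{4\tau h}{3m}.$$

**Fact 2 (Freedman's inequality [9]).** Let $Z_1,\dots,Z_m$ be martingale differences with $|Z_i|\le b$ and conditional variances at most $v$. With probability at least $1-e^{-h}$, their average is at most $\sqrt{2vh/m}+2bh/(3m)$.

**Fact 3 (Chernoff's bound).** A sum of independent $[0,1]$-valued variables with total mean $\mu$ is at least $\mu/2$ with probability at least $1-e^{-\mu/8}$.

**Fact 4 (optimality conditions [16]).** Suppose $\mathbb EL(S)<\infty$, $\zeta\ge0$, and $z$ minimizes $F+\zeta\|\cdot\|$ over $\mathcal X$. Then some measurable $g(S)\in\partial f(z;S)$ satisfies $\langle\mathbb Eg,y-z\rangle\ge\zeta(\|z\|-\|y\|)$ for all $y\in\mathcal X$. This is the subdifferential sum rule together with $\partial F=\mathbb E\,\partial f$.

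**Fact 5 ([14]; see [6, Section 1]).** Given $L$ and $n$ samples, some algorithm has expected suboptimality at most $CL(R^\star+1)\sqrt{\ln(e+R^\star)/n}$. For a constrained domain, apply it to $f+L\operatorname{dist}(\cdot,\mathcal X)$ and project the output onto $\mathcal X$.
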